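# A Computational Barrier in the Oracle Complexity of Non-Convex Finite Sums with Linear Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variance-reduced second-order methods find an approximate local minimum of an average of $n$ Hessian-Lipschitz functions with $\widetilde O(n+n^{3/4}/\epsilon^{3/2})$ oracle calls. We ask whether fewer calls suffice when each component is an unknown loss of a known linear predictor, and show that the answer depends on the running time. If learning parity with noise is hard, then every polynomial-time algorithm needs $\Omega(n^{3/4}/\epsilon^{3/2})$ calls on this class, for every polynomial relation between $n$ and $1/\epsilon$ under which this term dominates $n$. The bound has no logarithmic loss. In contrast, an exponential-time algorithm needs only $\widetilde O(n+n^{5/6}d^{1/6}/\epsilon)$ calls in dimension $d$. A similar separation holds for first-order methods, where the polynomial-time barrier is $\Omega(\sqrt n/\epsilon^2)$.

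## 1 Introduction

This paper concerns finite sums of the form
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\phi_i(\langle a_i,x\rangle).\tag{1.1}$$
The feature vectors $a_i$ are known. The losses $\phi_i:\mathbb R\to\mathbb R$ may be non-convex and are accessed through an oracle. A point is $\epsilon$-stationary if $\|\nabla F(x)\|\le\epsilon$. When the Hessians are $\rho$-Lipschitz, it is an $(\epsilon,\sqrt{\rho\epsilon})$-approximate local minimum if also $\nabla^2F(x)\succeq-\sqrt{\rho\epsilon}\,I$.

For general components, cubic regularization (Nesterov and Polyak, 2006) reaches such a point with $O(n/\epsilon^{3/2})$ second-order oracle (SO) calls. Zhou, Xu and Gu (2018) asked whether this count can be reduced at high accuracy, and brought it to $\widetilde O(n+n^{4/5}/\epsilon^{3/2})$ by variance reduction. The exponent $4/5$ was later lowered to $3/4$ (Shen et al., 2019), which is optimal for general components (Wu et al., 2026).

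However, all three test problems of Zhou, Xu and Gu are sums of functions of single linear forms, and the known hard instances are far from having this structure. The structure matters: one call to a component in (1.1) determines that component on a whole hyperplane. This leaves the following question.

*Can an algorithm that knows the linear predictors find a high-accuracy local minimum with fewer oracle calls than generic variance reduction?*

We show that it can, but, under a standard cryptographic assumption, not in polynomial time. Our contributions are these.

- We prove that any algorithm for (1.1) using at most $c\,n^{3/4}/\epsilon^{3/2}$ SO calls solves learning parity with noise (LPN) with polynomial overhead (Theorem 4.5). The constant $c$ is absolute, and the algorithm may choose its queries and output arbitrarily.
- The same construction gives the bound $c\sqrt n/\epsilon^2$ for first-order oracles and Lipschitz gradients. Thus SPIDER and PAGE are optimal up to a constant among polynomial-time methods, even for linear predictors.
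- We show that a computational hypothesis is needed, by giving an exponential-time algorithm that beats both bounds by polynomial factors (Theorem 5.1).

**Notation** Norms are Euclidean or spectral, and $[n]=\{1,\dots,n\}$. A *ridge function* is a univariate function of one affine form. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants. The notation $\mathrm{poly}(\cdot)$ stands for a polynomial of absolute degree, and $\widetilde O$ hides logarithms. Terms $o(1)$ vanish as the security parameter $\kappa$ grows. Arithmetic on bit strings is over $\mathbb F_2$. The $C^2$ step function $\sigma$ equals $0$ on $(-\infty,0]$, $10z^3-15z^4+6z^5$ on $[0,1]$, and $1$ on $[1,\infty)$.

## 2 Related Work

The closest results concern general finite sums. With Lipschitz gradients, SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) use $O(n+\sqrt n/\epsilon^2)$ calls. With Lipschitz Hessians, Shen et al. (2019) and Zhou and Gu (2022) attain the exponent $3/4$. Emmenegger et al. (2022), building on Carmon et al. (2020), proved lower bounds smaller by a factor $\sqrt n$. Peng et al. (2026) and Wu et al. (2026) closed these gaps by spreading hidden signs over all components with bias about $n^{-1/2}$. We borrow that device. Their information-theoretic conclusions are false for (1.1), by Theorem 5.1. For partially separable objectives, which include (1.1), Chen, Toint and Wang (2017) obtain the same accuracy exponents as without structure.

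A second line of work proves computational hardness of stationarity at exponentially small accuracy (Hubáček and Yogev, 2017; Fearnley et al., 2021; Hollender and Zampetakis, 2023). Our problems have inverse-polynomial accuracy and are solvable in polynomial time. The hard task is to solve them with few calls. The nearest analogue is the computational sample complexity of learning (Decatur, Goldreich and Ron, 1999; Servedio, 2000; Shalev-Shwartz, Shamir and Tromer, 2012).

Several other tools come from earlier work. Dyadic checkpoints go back to Bennett (1989). Encrypting keys under one another using LPN is due to Applebaum et al. (2009), and hiding a message in a coset to Ozarow and Wyner (1984). Fenchel–Young penalties for activation functions appear in Li, Fang and Lin (2019) and Gu, Askari and El Ghaoui (2020). Averaging over rounding thresholds follows Daskalakis, Goldberg and Papadimitriou (2009). The main new ingredient is the potential (3.2). It embeds a chain of $m$ encrypted steps with objective gap $O(m)$, constant slope, and smoothness polynomial in the key length.

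Table 1: Oracle calls needed to find an $\epsilon$-stationary point.

| Components | Running time | Lipschitz gradient | Lipschitz Hessian |
|---|---|---|---|
| General (Peng et al., 2026; Wu et al., 2026) | any | $\Theta(n+\sqrt n/\epsilon^2)$ | $\Theta(n+n^{3/4}/\epsilon^{3/2})$ |
| Linear predictors (Corollary 4.6, under LPN) | polynomial | $\Omega(\sqrt n/\epsilon^2)$ | $\Omega(n^{3/4}/\epsilon^{3/2})$ |
| Linear predictors (Theorem 5.1) | exponential | $\widetilde O(n+n^{3/4}d^{1/4}/\epsilon)$ | $\widetilde O(n+n^{5/6}d^{1/6}/\epsilon)$ |

## 3 The Proposed Construction

Fix a large integer $\kappa$ and a power of two $m=2^L$ with $8\le m\le2^{\kappa/4}$. The hard function has a clock variable $t$ and registers that can hold passwords. With the right passwords in place it decreases as $t$ advances, and otherwise it decreases as $t$ retreats. Each new password is encrypted under an earlier one, and reading the ciphertext costs $\Omega(n)$ calls. An algorithm must therefore make $\Omega(nm)$ calls or break the encryption.

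### 3.1 Checkpoints

At time $t$, holding the right passwords must be worth about $t$ in objective value. A smooth function cannot attach so much value to a password that changes in unit time. We therefore let value flow from short-lived passwords to long-lived ones.

A *checkpoint* of level $k\in\{0,\dots,L\}$ is a dyadic interval $I=((i-1)2^k,i2^k]\subseteq(0,m]$. It has length $|I|=2^k$, right endpoint $\tau_I$, and an independent uniform *password* $w_I\in\{0,1\}^\kappa$. With $\sigma_k(z)=\sigma(2^{-k}z-2)$, its weight at time $t$ is
$$W_I(t)=\int_I(\sigma_k-\sigma_{k+1})(t-s)\,ds=|I|\,\omega_I(t),\qquad \omega_I(t)=\omega\Big(\frac{t-\tau_I}{|I|}\Big),\tag{3.1}$$
where $\omega(z)=\int_z^{z+1}(\sigma_0-\sigma_1)$. The function $\omega$ takes values in $[0,1]$, is positive exactly on $(1,6)$, and is at least $1/2$ on $[5/2,7/2]$. We call $I$ *alive* when $\omega_I(t)>0$.

Each level has six *registers* in $\mathbb R^\kappa$, and together they form the variable $u$. The $i$-th checkpoint of a level uses register $i\bmod6$. Lifetimes on one register are thus separated by gaps of length $|I|$. Let $\bar u_I$ be the register of $I$ divided by $|I|$, and put
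$$q_I(w)=\sum_{j=1}^\kappa\big(\mathrm{clip}(\bar u_{I,j})-w_j\big)^2,\qquad q_I=q_I(w_I),\qquad \beta_I=(1-16q_I)_+^3.$$
Here clip is a nondecreasing, piecewise polynomial $C^2$ map into $[-2,3]$ that is the identity on $[-1,2]$. In particular $q_I(w)\le9\kappa$ for $w\in[0,1]^\kappa$.

There is a *link* $I\to J$ between distinct checkpoints if their lifetimes overlap, $1/8\le|J|/|I|\le8$, and $\tau_J\le\tau_I+2$. Each checkpoint has $O(1)$ outgoing links. For a parameter $0<\eta\le\kappa^{-3}$, define
$$\Phi(t,u)=U(t)+V(u)-\sum_IW_I\beta_I\Big(1-\eta\sum_{J:\,I\to J}\omega_Jq_J\Big)+\sum_{I:\,\tau_I\le2}\omega_Iq_I.\tag{3.2}$$
The background $U$ satisfies $U(0)=0$ and $U'(t)=-1+\frac32\sigma(t-3)$. The confining term $V$ is the sum of $2^kV_0(z/2^k)$ over all levels $k$ and all coordinates $z$ of level-$k$ registers, where $V_0(0)=0$ and $V_0'(z)=\sigma(z-1)-\sigma(-z)$.

In words, a register holding $w_I$ earns the reward $W_I$ and pulls the registers of linked checkpoints toward their passwords. The last sum starts the process.

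### 3.2 Encrypted Links

An encryption of a bit $\mu$ under $w\in\{0,1\}^\kappa$ consists of $8\kappa$ independent pairs $(r,\langle r,w\rangle+e+\mu)$, with $r$ uniform and $e\sim\mathrm{Bernoulli}(1/8)$. Strings are encrypted bit by bit, and decryption is by majority vote.

The *tag* of $I$ is an encryption of $0$ under $w_I$. It *accepts* $w$ if fewer than a quarter of its pairs $(r,y)$ have $y\ne\langle r,w\rangle$. The *ciphertext* of a link $I\to J$ is an encryption of $w_J$ under $w_I$.

A link is *forward* if $\tau_J>\tau_I$. In that case $\tau_J-\tau_I\in\{1,2\}$ is a multiple of $\min\{|I|,|J|\}$. Hence this minimum is at most $2$, and
$$|I|\le16,\qquad 1<t-\tau_I<14\quad\text{whenever $I$ and $J$ are both alive.}\tag{3.3}$$
For $\tau\in[m]$, let $\mu_\tau$ be the concatenation of the ciphertexts of forward links with $\tau_I=\tau$, padded to a common length $\ell_0=\Theta(\kappa^3)$.

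### 3.3 Tokens

We use the following theorem of Spielman (1996). For some constants $R,\delta>0$ there is a polynomial-time constructible family of binary linear codes, with geometrically growing lengths and rate at least $R$. These codes have bounded fan-in circuits of polynomial size and logarithmic depth that correct any $\delta$ fraction of errors.

Decrease $\delta<1/2$ so that its binary entropy is at most $R/4$. Fix such a code $\mathcal C$ of length $\ell=\Theta(\ell_0)$ with $\ell\ge4\ell_0/R$, and draw a uniform matrix $M\in\mathbb F_2^{\ell_0\times\ell}$. The *token* $b_\tau$ is a uniform element of $\{b\in\mathcal C:Mb=\mu_\tau\}$.

Tokens are read through twenty further registers in $\mathbb R^\ell$, which form the variable $v$. Write $v_\tau$ for register $\tau\bmod20$. Fix a piecewise polynomial $C^3$ function $X$ supported in $[-2,17]$, with $X(z)=z$ on $[-1,16]$. Let $C_X\ge 1$ be an integer bounding its first three derivatives, and put $\alpha=1/(50C_X)$. Define
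$$Z(t,v)=\frac12\|v\|^2-\frac{\alpha}{\sqrt\ell}\sum_{\tau=1}^m\sum_{j=1}^\ell b_{\tau,j}\big[X(t-\tau+v_{\tau,j})-X(t-\tau)\big].\tag{3.4}$$
Token $\tau$ is *active* if $0\le t-\tau\le15$. Then $Z$ pulls $\bar v_\tau=\sqrt\ell\,v_\tau/\alpha$ toward $b_\tau$.

The *public data* are $M$, the tags, the ciphertexts of non-forward links, and the three passwords with $\tau_I\le2$. Appendix A evaluates $\Phi$ from the public data and the registers alone, and turns this computation into a sum of ridge functions. It then adds $Z$, with each token bit spread thinly over many components.

## 4 Main Theory

We treat the orders $p=1$ and $p=2$ together.

**Assumption 4.1.** In (1.1), $\|a_i\|\le1$, each $\phi_i^{(p)}$ is $\rho$-Lipschitz, and $F(x_0)-\inf F\le\Delta$ for a given point $x_0$.

**Definition 4.2** (Oracle)**.** A call at $(i,x)$ returns $f_i(x)$ and its derivatives through order $p$. For $p=2$ this is an SO call.

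Set
$$K=\Delta\rho^{1/p}\epsilon^{-(p+1)/p},\qquad P=K\,n^{-1/(2p)}.$$
Generic variance reduction takes $O(n+nP)$ calls, so $P$ measures its number of passes over the data. Rescaling reduces the problem to $\rho=\Delta=1$. We use this normalization, with $1/\epsilon$ an integer, whenever running time is discussed.

**Definition 4.3** ($(Q,T)$-algorithm)**.** A $(Q,T)$-algorithm for the parameters $(n,d,\epsilon)$ is a randomized Turing machine that receives rational $x_0,a_1,\dots,a_n$ and obtains oracle answers to any precision it requests. It makes at most $Q$ calls and at most $T$ steps. It returns an $\epsilon$-stationary point with probability at least $2/3$ on every *polynomially bounded* instance satisfying Assumption 4.1.

Polynomially bounded means that the input length, $\|x_0\|$, $|\phi_i(0)|$, $|\phi_i'(0)|$ and the Lipschitz constants of the $\phi_i'$ are at most $(nd/\epsilon)^{C_0}$, for a sufficiently large $C_0$.

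**Assumption 4.4** (LPN)**.** The problem $\mathrm{LPN}_\kappa$ is to recover a uniform $s\in\{0,1\}^\kappa$ from independent samples $(r,\langle r,s\rangle+e)$, with $r$ uniform and $e\sim\mathrm{Bernoulli}(1/8)$. No randomized polynomial-time algorithm solves it with probability at least $1/2$ for all large $\kappa$.

The fastest known algorithms for this problem take time $2^{O(\kappa/\log\kappa)}$ (Blum, Kalai and Wasserman, 2003). Our main theorem is an unconditional reduction.

**Theorem 4.5.** There are absolute constants $c,C>0$ with the following property. Let $p\in\{1,2\}$, $\kappa\ge C$, $\min\{n,d\}\ge\kappa^C$ and $C\le P\le2^{\kappa/4}$. Every $(Q,T)$-algorithm with
$$Q\le c\,nP=c\,n^{1-1/(2p)}\,\Delta\rho^{1/p}\epsilon^{-(p+1)/p}$$
yields, by a uniform reduction, an algorithm that solves $\mathrm{LPN}_\kappa$ with probability at least $1/2$ in time $\mathrm{poly}(n,d,1/\epsilon,T)$.

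**Corollary 4.6.** Suppose Assumption 4.4 holds. Fix $0<\nu<2(p+1)$ and $\nu'>0$, both rational, and let $n=\lceil\epsilon^{-\nu}\rceil$ and $d=\lceil\epsilon^{-\nu'}\rceil$. No polynomial-time algorithm finds an $\epsilon$-stationary point of (1.1), for all small $\epsilon$, within
$$c\,\sqrt n/\epsilon^2\ \text{ calls if }p=1,\qquad c\,n^{3/4}/\epsilon^{3/2}\ \text{ calls if }p=2.$$
In particular, the second bound holds for finding approximate local minima.

**Remark 4.7.** The condition on $\nu$ says exactly that $nP/n\to\infty$. For $p=1$, SPIDER and PAGE match the bound up to a constant. For $p=2$, Wu et al. (2026) match it up to a constant for stationary points, and Shen et al. (2019) up to logarithms for local minima. These two methods solve only trust-region or cubic subproblems. Shen et al. also assume Lipschitz gradients, which our instances have.

**Remark 4.8.** If LPN requires time $\exp(\kappa^{\Omega(1)})$, Theorem 4.5 gives more. Corollary 4.6 then extends to running time $\exp(\epsilon^{-c'})$ for some $c'>0$. Taking $\kappa$ to be a large power of $\log(1/\epsilon)$ also gives the polynomial-time bound with $n$ and $d$ polylogarithmic in $1/\epsilon$.

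**Remark 4.9.** The losses in the theorem are worst-case black boxes. If they belong to a known family in which one call identifies the loss, then $n$ calls determine $F$ and the oracle question is trivial.

## 5 Fewer Calls with Unrestricted Computation

We now show that the barrier is computational. The estimator of Zhou, Xu and Gu uses one Taylor snapshot per component. For linear predictors, a one-dimensional grid of snapshots covers an entire ball, and an unrestricted algorithm can minimize the resulting model globally. We combine this with multilevel Monte Carlo (Heinrich, 2001) and with accumulated regularizers, as in the variational principle of Borwein and Preiss (1987).

Let $r=(\epsilon/\rho)^{1/p}$, $\psi(x)=\sqrt{r^2+\|x\|^2}-r$, $G_s=16^{-s}\Delta$ and $\epsilon_s=2^{-s-2}\epsilon$.

**Algorithm 1**

1. Set $F_0=F$ and $s=0$.
2. While $G_s>\epsilon r/1296$:
   - Put $F_{s+1}=F_s+\epsilon_s\psi(\cdot-x_s)$ and $R_s=r+G_s/\epsilon_s$.
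   - Using Lemma C.1, build a model of $F_{s+1}$ with uniform error $G_{s+1}/3$ on the ball of radius $R_s$ around $x_s$.
   - Let $x_{s+1}$ minimize the model on this ball to accuracy $G_{s+1}/3$, and increase $s$ by one.
3. If $p=1$, return $x_s$. If $p=2$, return the result of one exact cubic Newton step on $F_s$ from $x_s$, with penalty parameter $2\rho$.

**Theorem 5.1.** Suppose Assumption 4.1 holds and $K\ge1$. With probability at least $2/3$, Algorithm 1 returns an $\epsilon$-stationary point, which for $p=2$ is an $(\epsilon,\sqrt{\rho\epsilon})$-approximate local minimum. Its number of oracle calls is
$$O\Big(n\log(2K)+nP^{\frac p{p+1}}\big(d\log(2K)\big)^{\frac1{2p+2}}\Big).$$

**Remark 5.2.** For $n=d=1/\epsilon$, Algorithm 1 uses $\widetilde O(\epsilon^{-2})$ calls. Under LPN, polynomial-time algorithms need order $\epsilon^{-9/4}$ calls for $p=2$ and $\epsilon^{-5/2}$ calls for $p=1$. As $\nu,\nu'\to0$ in Corollary 4.6, the exponent of the ratio approaches $1/2$ for $p=2$ and $1$ for $p=1$.

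## 6 Conclusions

Under LPN, linear predictors do not lower the order of the oracle complexity of polynomial-time first- or second-order methods, although they lower it polynomially for unrestricted methods. On this class, the optimality of variance reduction therefore cannot be proved by a purely information-theoretic argument. We leave open whether LPN can be replaced by an arbitrary one-way function, and whether a similar separation exists for convex losses.

## A Proof of the Main Theorem

We state five lemmas, proved in Appendix B. Throughout, $\kappa$ is sufficiently large, $\theta=\kappa^{-3}$, and $\gamma$ is a fixed rational constant with $0<\gamma\le\alpha\sqrt\delta/10$.

**Lemma A.1** (Stationarity reveals a late password)**.** If $|\partial_t\Phi|\le1/4$ and $\|\nabla_u\Phi\|\le\eta\theta^4/4$ at $(t,u)$, then $\|\bar u_I-w_I\|\le\theta$ for some $I$ with $\tau_I\ge m-2$.

**Lemma A.2** (Good data)**.** With probability $1-o(1)$, the following statements hold.

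1. Each tag accepts its own password and no other string, and each ciphertext decrypts correctly.
2. $M$ maps $\mathcal C$ onto $\mathbb F_2^{\ell_0}$. For $b$ uniform in $\{b\in\mathcal C:Mb=\mu\}$, the joint law of any set of at most $\delta\ell$ coordinates of $b$ does not depend on $\mu$.

A *network* with input $x$ has nodes $y_j=g_j(z_j)$, where $z=Ax+Ey+z^0$ and $E$ is strictly lower triangular. Each *gate* $g_j$ is a piecewise polynomial $C^2$ function with $|g_j'|\le1/2$ and $|g_j''|\le1$. The output is the last node.

The network has *size* at most $B$ if the numbers of inputs and nodes, $\|A\|$, and $\|\sum_{k\ge0}|E|^k\|$ are all at most $B$. Here $|E|$ is taken entrywise. The size does not limit the values of the gates or their numbers of pieces.

**Lemma A.3** (Evaluation from public data)**.** Let $\eta=\kappa^{-C_1}$ for a sufficiently large $C_1$. From the public data one can build, in time $\mathrm{poly}(\kappa,m)$, a network $S(t,u,v)$ of size $\mathrm{poly}(\kappa)$. For good data it satisfies:

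1. $S(0)=0$ and $S\ge-m-4$;
2. $\|\nabla_vS\|\le\gamma$ everywhere;
3. $S=\Phi$ near every point at which all active tokens satisfy $\|\bar v_\tau-b_\tau\|^2<\delta\ell/9$.

**Lemma A.4** (Lifting)**.** For a network $S(x)$ of size $B$, there is a sum $H(x,y)$ of at most $3B+1$ ridge functions, each with second and third derivatives bounded by $\mathrm{poly}(B)$, such that:

1. $H(x,y)\ge S(x)-1$, and $H(x,y^*(x))=S(x)$, where $y^*(x)$ is a fixed multiple of the vector of node values;
2. $\|\nabla_yH(x,y)\|\le1$ implies $\|\nabla_xH(x,y)-\nabla S(x)\|\le\gamma$.

For even $N\ge4$, a *spreading* of a bit $b$ is a uniformly random vector in $\{\pm N/(2\lfloor\sqrt N\rfloor)\}^N$ with $N/2+b\lfloor\sqrt N\rfloor$ positive entries. Its entries have magnitude at most $\sqrt N$ and average exactly $b$. Put $Q_0=(\delta/4)^3N\ell$.

**Lemma A.5** (Hiding)**.** Let $M$ satisfy Lemma A.2(2). Draw a token for a message $\mu$ and spread its $\ell$ bits independently. For any adaptive procedure reading at most $Q_0$ of the resulting entries, its views under any two messages are within total variation distance $o(1)$.

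### A.1 Proof of Theorem 4.5

**Step 1: the unscaled function.** Let $\Theta=4/(\eta\theta^4)$ and $\widetilde S(t,u,v)=S(t,\Theta u,v)$. This is again a network of size $\mathrm{poly}(\kappa)$. Let $H$ be its lifting, and put
$$\Psi(t,u,v,y)=H((t,u,v),y)+Z(t,v).$$
Its dimension is $\mathrm{poly}(\kappa)\le d$, and we pad with unused coordinates. The starting point is $(0,y^*(0))$. Assume in Steps 1 and 2 that the data are good.

Tokens sharing a register use translates of $X$ with disjoint supports. Since $\sqrt{20}\,C_X\alpha\le1/10$, the Cauchy–Schwarz inequality gives
$$\|\nabla_vZ-v\|\le\tfrac1{10},\qquad|\partial_tZ|\le\tfrac1{10}\|v\|,\qquad Z\ge\tfrac12\|v\|^2-\tfrac1{10}\|v\|\ge-1.\tag{A.1}$$
Thus the initial gap of $\Psi$ is at most $m+6\le2m$.

Suppose $\|\nabla\Psi\|\le\gamma$. Lemma A.4 gives $\|\nabla(\widetilde S+Z)\|\le2\gamma$, so $\|\nabla_vZ\|\le3\gamma$ by Lemma A.3(2). By (A.1), $\|v\|<1$.

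For an active token, (3.4) now gives $\nabla_{v_\tau}Z=v_\tau-\alpha b_\tau/\sqrt\ell$. Hence
$$\|\bar v_\tau-b_\tau\|\le3\gamma\sqrt\ell/\alpha<\sqrt{\delta\ell}/3.$$
By Lemma A.3(3), $S=\Phi$ near $(t,\Theta u,v)$. At $(t,\Theta u)$ we therefore have $|\partial_t\Phi|\le2\gamma+1/10\le1/4$ and $\|\nabla_u\Phi\|\le1/\Theta$. By Lemma A.1, **rounding a rescaled register of any $\gamma$-stationary point of $\Psi$ gives a password $w_I$ with $\tau_I\ge m-2$.**

**Step 2: the components.** The token part of $Z$ is a sum of $40\ell$ ridge functions. For each of the twenty registers and each $j\in[\ell]$, there is one in $t+v_{\tau,j}$ and one in $t$. Their profiles are
$$\mp\frac{\alpha}{\sqrt\ell}\sum_\tau b_{\tau,j}X(\cdot-\tau),$$
where $\tau$ runs over the tokens on that register.

Let $N$ be the largest even integer not exceeding $n/(80\ell)$. Spread each $b_{\tau,j}$ independently into $(\zeta_{\tau,j,i})_{i\in[N]}$. Replace each of these ridge functions by the $N$ components with profiles
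$$\mp\frac nN\cdot\frac\alpha{\sqrt\ell}\sum_\tau\zeta_{\tau,j,i}X(\cdot-\tau),\qquad i\in[N].$$
Their second and third derivatives are $O(n/\sqrt{N\ell})=O(\sqrt n)$. A call to one of them depends on at most one entry $\zeta_{\tau,j,i}$. We say that this call *concerns* token $\tau$.

The rest of $\Psi$ consists of $n'=\mathrm{poly}(\kappa)$ ridge functions determined by the public data. Represent each by $\lfloor n/(2n')\rfloor$ identical components, multiplied by $n/\lfloor n/(2n')\rfloor\le4n'$. Their second and third derivatives are at most $\mathrm{poly}(\kappa)\le\sqrt n$, because $n\ge\kappa^C$. Set the unused components to zero.

After normalizing the directions, $\Psi$ has exactly the form (1.1), with $\|a_i\|\le1$ and $|\phi_i''|,|\phi_i'''|\le C_2\sqrt n$ for some $C_2\ge1$.

Let $\lambda$ be the least integer power of two with $\lambda^p\ge C_2\sqrt n\,\epsilon/\gamma$, and set
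$$F(x)=\frac{\epsilon\lambda}{\gamma}\,\Psi(x/\lambda).$$
Its losses have $1$-Lipschitz $p$-th derivatives, and its $\epsilon$-stationary points correspond to $\gamma$-stationary points of $\Psi$.

Choose $m$ as the largest power of two with $2m\epsilon\lambda/\gamma\le1$. Then the gap is at most $1$ and $P/C_3\le m\le P$. In particular $8\le m\le2^{\kappa/4}$ when $C$ is large.

The instance is polynomially bounded. Its losses are built from piecewise polynomials and their convex conjugates (Appendix B.4). They can be evaluated to any precision in polynomial time, using bisection for the conjugates.

**Step 3: two tokens can be erased.** Run the algorithm on this random instance. Independently choose $\tau^*$ uniformly from $\{2,\dots,m-3\}$. The expected number of calls concerning tokens $\tau^*-1$ and $\tau^*$ is at most $2Q/(m-4)=O(cn)$.

Since $Q_0=\Omega(n)$, Markov's inequality shows that, for small enough $c$, this number exceeds $Q_0$ with probability at most $1/20$. Stop the run before any call that would exceed this limit. With probability at least $2/3-1/20-o(1)$, the data are good, the run is not stopped, and its output reveals a password $w_I$ with $\tau_I\ge m-2$.

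Now modify the experiment by drawing those two tokens for the all-zero message. Condition on all passwords, tags, ciphertexts and $M$, and apply Lemma A.5 once to each of the two tokens. The law of the stopped run changes by $o(1)$. The same event therefore has probability greater than $0.6$ in the modified experiment.

**Step 4: simulation from LPN samples.** Let $s$ be the unknown secret. Choose $w_I$ directly when $\tau_I\le\tau^*$. Otherwise choose a uniform string $o_I$ and implicitly set $w_I=s+o_I$. All passwords are then independent and uniform.

Suppose we must encrypt under an unknown password $w_I$. Each pair is produced from a fresh sample $(r,y)$, where $y=\langle r,s\rangle+e$.

- For a known bit $\mu$, output $(r,\ y+\langle r,o_I\rangle+\mu)$.
- For the unknown bit $w_{J,j}=s_j+o_{J,j}$, let $r'$ be $r$ with its $j$-th bit flipped. Output $(r',\ y+\langle r',o_I\rangle+o_{J,j})$. The second entry equals $\langle r',w_I\rangle+e+w_{J,j}$, because the two occurrences of $s_j$ cancel.

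Both outputs have the required law. Known messages under known passwords are encrypted directly.

The only ciphertexts we cannot produce belong to links with $\tau_I\le\tau^*<\tau_J$. These links are forward and have $\tau_I\in\{\tau^*-1,\tau^*\}$. Their ciphertexts occur only in the two erased messages. We can therefore simulate the modified experiment in polynomial time, giving up if $M$ does not map $\mathcal C$ onto $\mathbb F_2^{\ell_0}$.

Finally, for each $I$ with $\tau_I\ge m-2$, round its rescaled register in the output and test the result against its tag. With probability at least $1/2$ this identifies a password $w_I$. Since $\tau_I>\tau^*$, we obtain $s=w_I+o_I$. ∎

### A.2 Proof of Corollary 4.6

Given $\kappa$, take $1/\epsilon=\kappa^a$ for a fixed integer $a\ge C/\min\{\nu,\nu'\}$. Then $n,d\ge\kappa^C$, and $P$ grows as a fixed positive power of $\kappa$. Theorem 4.5 applies for all large $\kappa$ and gives a polynomial-time algorithm for LPN. ∎

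## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma A.1

Call $I$ *heavy* if $\omega_I\ge\theta$. Call it *valid* if it is heavy and $\beta_I\ge\theta$. At most $5(L+1)=O(\kappa)$ checkpoints are alive.

**Registers.** Each bracket in (3.2) equals $1-O(\eta\kappa)\ge1/2$. For alive $I$, let $D_I$ be the derivative of (3.2) with respect to $q_I$. Every contribution to $D_I$ is nonnegative, and
$$\frac{D_I}{|I|}\ge\omega_I\max\Big\{\beta_I,\ \max_{J\to I}\frac\eta8\,\omega_J\beta_J,\ \frac12\mathbf 1_{\tau_I\le2}\Big\}.\tag{B.1}$$
The derivative of $\Phi$ in coordinate $j$ of the register of $I$ is
$$V_0'(\bar u_{I,j})+\frac{2D_I}{|I|}\big(\mathrm{clip}(\bar u_{I,j})-w_{I,j}\big)\,\mathrm{clip}'(\bar u_{I,j}).$$
The two terms never have opposite signs, and $|V_0'|=1$ outside $(-1,2)$. It follows that $\bar u_I\in[-1,2]^\kappa$, that $q_I=\|\bar u_I-w_I\|^2$, and that
$$2D_I\sqrt{q_I}/|I|\le\eta\theta^4/4.$$
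Suppose $I$ is heavy and one of three conditions holds: $\beta_I\ge\theta$; some valid $J$ links to $I$; or $\tau_I\le2$. Then (B.1) gives $D_I/|I|\ge\eta\theta^3/8$, so
$$\|\bar u_I-w_I\|\le\theta,\qquad\beta_I\ge1-48\theta^2,\qquad I\text{ is valid}.\tag{B.2}$$

**Validity propagates.** We claim that if $I$ is valid, $J$ is heavy and $\tau_J\le\tau_I+2$, then $J$ is valid.

Both checkpoints are alive, so $6|J|>t-\tau_J>|I|-2$, which gives $8|J|>|I|$. If $|J|\le8|I|$, then $J=I$ or $I\to J$, and (B.2) applies.

Otherwise $|J|\ge16|I|$. Take the dyadic interval $I'$ of length $4|I|$ with $t-\tau_{I'}\in[10|I|,14|I|)$. Since $t-\tau_I<6|I|$ and $t-\tau_J>16|I|$, we have $\tau_J<\tau_{I'}<\tau_I$. Thus $I'$ is a checkpoint, $\omega_{I'}\ge1/2$, and $I\to I'$. So $I'$ is valid. Replacing $I$ by $I'$ and repeating proves the claim.

Let $\bar\tau$ be the largest right endpoint of a valid checkpoint, or $0$ if there is none. The valid checkpoints are then exactly the heavy ones with $\tau_I\le\bar\tau$.

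**The clock.** Since $\omega\ge0$ has bounded second derivative, $|\omega'|=O(\sqrt\omega)$. Thus $|W_I'|=O(1)$ always, and $|W_I'|=O(\sqrt\theta)$ when $I$ is not heavy.

Differentiate (3.2) in $t$. The terms containing $\eta$ total $O(\eta\kappa^2)$, because linked checkpoints have comparable lengths. Each of the three starting terms contributes $O(\kappa\sqrt\theta)$, since its checkpoint is either valid or not heavy. Heavy invalid checkpoints have $\beta_I<\theta$. Together with (B.2) and $\kappa\sqrt\theta=o(1)$, this gives
$$\partial_t\Phi=U'(t)-\sum_{I\text{ valid}}W_I'(t)+o(1).\tag{B.3}$$
Adding non-heavy checkpoints to the sum changes it by only $o(1)$.

*Case 1: $t>4$ and $\bar\tau\le t-3$.* For $s\in(0,\bar\tau]$, the checkpoints that contain $s$ and end by $\bar\tau$ have levels $0,\dots,k(s)$ for some $k(s)$. Hence (3.1) telescopes:
$$\sum_{\tau_I\le\bar\tau}W_I'(t)=\int_0^{\bar\tau}\big(\sigma_0'-\sigma_{k(s)+1}'\big)(t-s)\,ds\le0,$$
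because $\sigma_0'$ vanishes on $[3,\infty)$. Since $U'(t)=1/2$, (B.3) gives $\partial_t\Phi\ge1/2-o(1)$, a contradiction.

*Case 2: $t\le4$ or $\bar\tau>t-3$.* Every alive $J$ has $\tau_J<t-1$. If $t\le4$, then $\tau_J\le2$. Otherwise a valid checkpoint exists and $\tau_J<\bar\tau+2$. In both cases every heavy checkpoint is valid.

If $t\le m$, telescoping over all levels gives $\sum_IW_I'(t)=\sigma_0(t)$. Since $U'-\sigma_0\le-1/2$ everywhere, (B.3) again gives a contradiction.

Therefore $t>m$ and $\bar\tau>t-3$. So $\bar\tau\ge m-2$, and (B.2) completes the proof. ∎

### B.2 Proof of Lemma A.2

By Hoeffding's inequality, a tag rejects its own password, or one encrypted bit decrypts incorrectly, with probability at most $e^{-\kappa/4}$. For a fixed wrong password the disagreements are independent fair bits, so it is accepted with probability at most $e^{-\kappa}$. A union bound gives total failure probability
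$$O(m\kappa)\big(e^{-\kappa/4}+2^\kappa e^{-\kappa}\big)=o(1).$$

For each $y\ne0$, the vector $M^\top y$ is uniform. It lies within Hamming distance $\delta\ell$ of $\mathcal C^\perp$ with probability at most $2^{-3R\ell/4}$. Since $\ell_0\le R\ell/4$, this happens for no $y\ne0$, except with probability $2^{-R\ell/2}$.

Fix a set $\mathcal T$ of at most $\delta\ell$ coordinates. The subcode of $\mathcal C$ vanishing on $\mathcal T$ has dual $\mathcal C^\perp+\mathbb F_2^{\mathcal T}$, so $M$ maps it onto $\mathbb F_2^{\ell_0}$. Translation by a suitable word of this subcode is a bijection between any two fibers of $M$ in $\mathcal C$, and it preserves the coordinates in $\mathcal T$. ∎

### B.3 Proof of Lemma A.3

**Available operations.** The following can be done by networks of size $\mathrm{poly}(\kappa)$.

- *Univariate maps.* A piecewise polynomial $C^2$ function with first two derivatives bounded by $\mathrm{poly}(\kappa)$ becomes a gate after rescaling its argument.
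- *Products.* For polynomially bounded factors, use $ab=((a+b)^2-(a-b)^2)/4$, with the square modified outside the relevant range.
- *Circuits.* Consider a bounded fan-in Boolean circuit of polynomial size and depth $O(\log\kappa)$. Implement NAND as $1-\sigma(a+b-1)$. The absolute row sums of $E$ are $O(1)$, so the sums over paths are $2^{O(\log\kappa)}$. Outputs always lie in $[0,1]$ and are exact on Boolean inputs.

Running polynomially many such networks in parallel, and composing a constant number of such rounds, preserves polynomial size. Parity and threshold functions have logarithmic-depth circuits. Hence so do tag checking, decryption and multiplication by $M$.

**Reading a token.** Divide $[1/3,2/3]$ into $4\ell$ equal intervals. For each interval, round all coordinates of $\bar v_\tau$ with a step that rises from $0$ to $1$ across it, and run the decoder of $\mathcal C$. Average the $4\ell$ outputs and apply $\sigma(2z-1/2)$ to each coordinate.

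Suppose $\|\bar v_\tau-b_\tau\|^2<\delta\ell/9$. Fewer than $\delta\ell$ coordinates are more than $1/3$ from their correct bit. Each coordinate lies in the interior of at most one interval. So at least $3\ell$ of the decoders receive a Boolean word within distance $\delta\ell$ of $b_\tau$. The final output is exactly $b_\tau$, and multiplication by $M$ gives $\mu_\tau$.

**One password register.** Fix a level-$k$ register and use $t/2^k$ as the time variable. The lifetimes of its checkpoints are separated by unit gaps. Any public bit attached to its currently alive checkpoint $I$ is therefore a single gate of $t/2^k$, constant on each lifetime and interpolated across the gaps.

This supplies the tag and the public ciphertexts of $I$. For each outgoing link it also supplies selector bits naming the target register and the location of the ciphertext, each among $O(1)$ possibilities. The weight $\omega_I$ is a gate of $t/2^k$. So is the product $\omega_I\omega_J$ for the $j$-th link out of $I$, taken as zero if that link is absent.

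Let $\hat w_j=\sigma(2\bar u_{I,j}-1/2)$. Let $\mathrm{sq}$ be a bounded piecewise polynomial $C^2$ function equal to $\mathrm{dist}(z,\{0,1\})^2$ where this distance is at most $1/4$, and at least $1/16$ elsewhere. For good data,
$$\beta_I=\Big(1-16\sum_j\mathrm{sq}(\bar u_{I,j})\Big)_+^3\cdot\mathrm{Check}(\text{tag of }I,\hat w).$$
Indeed, the first factor is positive exactly when $\bar u_I$ is within distance $1/4$ of a bit string. That string is then $\hat w$, and the check accepts only $w_I$.

For each link, decrypt its ciphertext with $\hat w$, taking the ciphertext from the token reader if the link is forward. Call the result $\tilde w_{IJ}\in[0,1]^\kappa$. We can now compute
$$\omega_I\beta_I-\eta\,\beta_I\sum_{J:\,I\to J}\omega_I\omega_J\,q_J(\tilde w_{IJ}).\tag{B.4}$$
This is a network of polynomial size in $(t,u,v)/2^k$. Here we use that linked levels differ by at most three, and that $v$ is needed only when $2^k\le16$.

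**Scaling and summing.** If a network computes $f$, replace every gate $g$ by $2^kg(\cdot/2^k)$ and $z^0$ by $2^kz^0$. The new network computes $2^kf(\cdot/2^k)$. The matrices $A,E$ are unchanged and the gate bounds still hold, so the size does not increase.

Apply this to (B.4), sum over the $6(L+1)$ registers with a minus sign, and add $U$, $V$ and the three starting terms. The resulting network $S$ equals (3.2) with $q_J$ replaced by $q_J(\tilde w_{IJ})$ in the link terms.

No checkpoint is alive at $t=0$, so $S(0)=0$. The bounds $U\ge-4$ and $\sum_IW_I\le m$ give $S\ge-m-4$.

Only forward links depend on $v$. By (3.3), only $O(1)$ of them contribute at any time, each with $W_I\le16$. Thus $\|\nabla_vS\|\le\eta\,\mathrm{poly}(\kappa)$, with a polynomial independent of $\eta$. A large $C_1$ gives the second claim.

Finally, the forward links that contribute near a given point use tokens active at that point. Under the hypothesis of the third claim, these tokens are read correctly throughout a neighborhood. There $\tilde w_{IJ}=w_J$ whenever $\omega_I\omega_J\beta_I>0$, so $S=\Phi$. ∎

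### B.4 Proof of Lemma A.4

For a gate $g$, put $h(z)=z^2/2+\int_0^zg$. Then $1/2\le h''\le3/2$ and $|h'''|\le1$. Its convex conjugate satisfies $2/3\le(h^*)''\le2$ and $|(h^*)'''|\le8$. Define
$$\Pi(z,y)=h(z)+h^*(z+y)-z(z+y).$$
Since $-2z(z+y)=y^2-z^2-(z+y)^2$, this is a sum of three ridge functions. It is also the Bregman divergence of $h^*$ between $z+y$ and $z+g(z)$. With $e=y-g(z)$, we thus have $\Pi\ge e^2/3$.

Let $\xi=(h^*)'(z+y)-z$, so that $y=\xi+g(z+\xi)$. Direct differentiation gives
$$\partial_y\Pi=\xi,\qquad\partial_z\Pi=g(z)-g(z+\xi)=-g'(\tilde z)\,\xi,\qquad|e|\le\tfrac32|\xi|,\tag{B.5}$$
for some $\tilde z$ between $z$ and $z+\xi$.

Let $o$ be the unit vector of the output node and $\Lambda=20B^7/\gamma$. Set
$$H_0(x,y)=\langle o,y\rangle+\Lambda\sum_j\Pi_j(z_j,y_j),\qquad z=Ax+Ey+z^0.$$
Write $y(x)$ and $z(x)$ for the exact values in the network. Then $H_0(x,y(x))=S(x)$.

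For every diagonal $D$ with $\|D\|\le1$, the size bound gives $\|(I-DE)^{-1}\|\le B$. By the mean value theorem, $y-y(x)=\bar DE(y-y(x))+e$ for such a matrix $\bar D$. Hence $\|y-y(x)\|\le B\|e\|$, and
$$H_0(x,y)\ge S(x)-B\|e\|+\Lambda\|e\|^2/3\ge S(x)-1.$$

Let $\widetilde D=\mathrm{diag}(g_j'(\tilde z_j))$ and $D=\mathrm{diag}(g_j'(z_j(x)))$. By (B.5),
$$\nabla_yH_0=o+\Lambda(I-\widetilde DE)^\top\xi,\qquad\nabla_xH_0=-\Lambda A^\top\widetilde D\xi.$$
Eliminating $\xi$, and applying the chain rule to $S$, gives
$$\nabla_xH_0=A^\top\widetilde D(I-\widetilde DE)^{-\top}(o-\nabla_yH_0),\qquad\nabla S=A^\top D(I-DE)^{-\top}o.$$

If $\|\nabla_yH_0\|\le1$, then $\|\xi\|\le2B/\Lambda$. Consequently
$$\|\widetilde D-D\|\le\|\xi\|+B^2\|e\|\le5B^3/\Lambda.$$
The resolvent identity now yields
$$\|\nabla_xH_0-\nabla S\|\le2B^4\|\widetilde D-D\|+B^2\|\nabla_yH_0\|\le\gamma/2+B^2\|\nabla_yH_0\|.$$
The function $H(x,y)=H_0(x,2B^2y/\gamma)$ has all the stated properties. ∎

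### B.5 Proof of Lemma A.5

Put $\vartheta=\delta/4$ and $q=\lfloor\vartheta^2N\rfloor\le N/8$. Spreadings are exchangeable, so we may generate the entries of each one in the order in which they are first requested. Let $\mathcal P_b$ be the law of the first $q$ entries in a spreading of the bit $b$.

After any history of fewer than $q$ entries, the next entry is positive with probability in $[3/7,4/7]$ under $\mathcal P_0$. Under $\mathcal P_1$ this probability differs by at most $8/(7\sqrt N)$. Bounding relative entropy by $\chi^2$ and using the chain rule gives
$$\mathrm{KL}(\mathcal P_1\|\mathcal P_0)\le16q/(3N).$$
By Pinsker's inequality the total variation distance is at most $2\vartheta$. We may therefore write $\mathcal P_b=(1-2\vartheta)\mathcal P_*+2\vartheta\mathcal P_b'$, with $\mathcal P_*$ independent of $b$.

Mark each $j\in[\ell]$ independently with probability $2\vartheta$. For a marked $j$, inspect $b_j$ and draw the first $q$ entries from $\mathcal P'_{b_j}$. For an unmarked $j$, draw them from $\mathcal P_*$. If more than $q$ entries of a spreading are requested, inspect its bit and complete it from the correct conditional law. This reproduces the view exactly.

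Except with probability $e^{-2\vartheta^2\ell}=o(1)$, at most $3\vartheta\ell$ coordinates are marked. At most $Q_0/(\vartheta^2N)=\vartheta\ell$ further coordinates are inspected. Conditional on such marks, the view is produced by a randomized decision tree that reads at most $\delta\ell$ bits of the token. By Lemma A.2(2), the probability of each leaf does not depend on $\mu$. ∎

## C Proof of Theorem 5.1

**Lemma C.1.** Fix a ball of radius $R$, an accuracy $\chi>0$ and a failure probability $\pi\in(0,1/2)$. Put $D=d\log(1+4\rho R^{p+1}/\chi)+\log(2/\pi)$. With
$$O\Big(n+nR\big(\rho\sqrt{D/n}/\chi\big)^{1/(p+1)}\Big)$$
calls one can build a function that, with probability at least $1-\pi$, is within $\chi$ of $F$ on the whole ball.

*Proof.* Choose $h$ so that $\rho h^{p+1}\sqrt{D/n}=\chi/4$. On the ball, each predictor ranges over an interval of length at most $2R$. Let $f_i^k$ be $f_i$ with $\phi_i$ replaced by its order-$p$ Taylor polynomial at the nearest point of a grid of spacing $2^{-k}h$. Building $f_i^k$ costs $O(1+2^kR/h)$ calls, and
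$$|f_i^k-f_i|\le\rho h^{p+1}4^{-k}/8.$$

For $1\le k\le\bar k=\lceil\log_4n\rceil$, sample a multiset $\mathcal B_k$ of $\lceil4^{-k}n\rceil$ independent uniform indices. Put
$$\widetilde F=\frac1n\sum_{i=1}^nf_i^0+\sum_{k=1}^{\bar k}\frac1{|\mathcal B_k|}\sum_{i\in\mathcal B_k}\big(f_i^k-f_i^{k-1}\big).$$
The total cost is $O(n+nR/h)$, and the bias is at most $\rho h^{p+1}/(8n)$.

Each level-$k$ difference has magnitude at most $\rho h^{p+1}4^{-k}$. The squared bounds on the weighted random summands therefore add up to at most $\rho^2h^{2p+2}/(3n)$. By Hoeffding's inequality, $|\widetilde F(x)-F(x)|\le\chi/2$ at each fixed $x$, except with probability $2e^{-D}$.

A union bound makes this hold on a $\chi/(2\rho R^p)$-net of the ball with at most $(1+4\rho R^{p+1}/\chi)^d$ points. Use $n$ more calls to obtain the order-$p$ Taylor polynomial $\mathcal Q$ of $F$ at the center. The remainder $F-\mathcal Q$ is $\rho R^p$-Lipschitz on the ball. If $x'$ is the net point nearest to $x$, the model $\mathcal Q(x)+\widetilde F(x')-\mathcal Q(x')$ has error at most $\chi$. ∎

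*Proof of Theorem 5.1.* There are $\bar s=O(\log(2K))$ stages. Give each failure probability $1/(3\bar s)$, and suppose all models are accurate. The regularizers are known and need no calls.

We show by induction that $F_s(x_s)-\inf F_s\le G_s$. Outside the ball of stage $s$ we have $\epsilon_s\psi(x-x_s)>G_s$, so $F_{s+1}(x)>F_s(x_s)=F_{s+1}(x_s)$. The global minimum of $F_{s+1}$ is therefore attained in the ball. Two model errors and one optimization error give a gap of at most $G_{s+1}$ at $x_{s+1}$.

Inside the loop, $R_s=O(G_s/\epsilon_s)$ and $\rho R_s^{p+1}/G_{s+1}=O(K^p)$. Hence $D=O(d\log(2K))$ in Lemma C.1. The quantity $G_s^{p/(p+1)}/\epsilon_s$ at least halves at each stage. Stage $s$ thus costs
$$O\Big(n+2^{-s}nP^{p/(p+1)}\big(d\log(2K)\big)^{1/(2p+2)}\Big)$$
calls, and summing gives the stated count.

It remains to check the output. The first three derivatives of $\psi$ have norms at most $1$, $1/r$ and $1/r^2$, and $\sum_s\epsilon_s\le\epsilon/2$. So $F_{\bar s}-F$ has gradient norm at most $\epsilon/2$ and Hessian norm at most $\epsilon/(2r)$. Also, $F_{\bar s}$ has a $(3\rho/2)$-Lipschitz $p$-th derivative.

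For $p=1$, this gives $\|\nabla F_{\bar s}(x_{\bar s})\|^2\le3\rho G_{\bar s}\le\epsilon^2/4$, and so $\|\nabla F(x_{\bar s})\|\le\epsilon$.

For $p=2$, let $x^+=x_{\bar s}+h$ be the cubic step, whose parameter $2\rho$ exceeds the Hessian Lipschitz constant. The one-step estimates of Nesterov and Polyak (2006) state that
$$F_{\bar s}(x_{\bar s})-F_{\bar s}(x^+)\ge\tfrac\rho6\|h\|^3,\qquad\|\nabla F_{\bar s}(x^+)\|\le2\rho\|h\|^2,\qquad\nabla^2F_{\bar s}(x^+)\succeq-3\rho\|h\|I.$$
Since $G_{\bar s}\le\rho r^3/1296$, we have $\|h\|\le r/6$. Removing the regularizers gives $\|\nabla F(x^+)\|\le\epsilon$ and $\nabla^2F(x^+)\succeq-\sqrt{\rho\epsilon}\,I$. ∎
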